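# Dimension of Neural Network α-Fractal Functions: Lower Bounds and Sharp Exceptional Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaling vector $\alpha\in(-1,1)^N$ of an $\alpha$-fractal function $f^\alpha$ is meant to give its graph a prescribed dimension $D(\alpha)$. This paper determines how often that fails, for an arbitrary continuous target $f$, an arbitrary partition, and any base function of bounded variation other than $f$. Neural network base functions are included. The upper box dimension of the graph of $f^\alpha$ equals the larger of $D(\alpha)$ and the upper box dimension of the graph of $f$, for all but countably many $\alpha$. The lower box dimension is at least $D(\alpha)$ outside a set of Hausdorff dimension at most one, whatever $N$ is. Both bounds on the exceptional set are attained. In particular, there are Hölder targets for which every neural network $\alpha$-fractal function has lower box dimension one along a whole segment of scaling vectors. For the Hausdorff dimension of the graph, the exceptional set can have almost full measure in the region $D(\alpha)>1$.

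## 1. Introduction

Fractal interpolation is the part of approximation theory in which the roughness of the approximant is a parameter. Barnsley [3] obtained fractal interpolation functions (FIFs) from iterated function systems. Navascués [18] used them to attach to a continuous function $f$ and a base function $b$ a family of $\alpha$-fractal functions $f^\alpha$. Recently, Bhat, Khan and Mursaleen [5] took as base function the neural network operator of Qian and Yu [20]. They showed that the resulting functions $f_n^\alpha$ converge uniformly to $f$ for every scaling vector $\alpha$.

Convergence for every $\alpha$ is useful because it leaves $\alpha$ free to set the dimension of the graph. For a partition of $[0,1]$ into intervals of lengths $a_1,\dots,a_N$, the expected dimension is the number $D(\alpha)$ given by

$$
\sum_{i=1}^N|\alpha_i|\,a_i^{D(\alpha)-1}=1\quad\text{if }\sum_{i=1}^N|\alpha_i|>1,\qquad D(\alpha)=1\quad\text{otherwise.}
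$$

Hardin and Massopust [8] and Barnsley et al. [4] proved that $D(\alpha)$ is the box dimension for affine FIFs with noncollinear data. Ruan et al. [22] and Jiang and Ruan [12] treated generators of bounded variation, under a nondegeneracy condition on the FIF. For Weierstrass-type functions, which have one common scaling factor, Kaplan et al. [13] and Hu and Lau [9] studied the alternative between smoothness and the expected dimension. Ren and Shen [21] proved this alternative for the Hausdorff dimension and nonconstant analytic generators, and showed that only finitely many factors are exceptional. Li et al. [14] extended the alternative to $C^r$ generators with $r>1$. For Hölder data, upper and lower estimates of the box dimension were given by Akhtar et al. [1], Jha and Verma [11] and Pasupathi [19].

Referring to [1], Bhat et al. [5, Proposition 4.1] state an exact formula for all Hölder targets with noncollinear data. On a uniform partition it says that the box dimension is $D(\alpha)$. This cannot hold without exception. The graph of $f$ may itself have larger dimension, and for one fixed $\alpha$ we can prescribe a smooth $f^\alpha$ and solve for $f$. We therefore fix $f$ and ask for how many $\alpha$ the dimension can fall below $D(\alpha)$. The answer depends on the notion of dimension.

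- **Upper box dimension.** The exceptional set is countable, and it can be infinite (Theorem 3.1 and Example 3.1).
- **Lower box dimension.** The exceptional set has Hausdorff dimension at most one, and it can contain a segment (Theorems 4.1 and 5.1).
- **Hausdorff dimension.** The exceptional set can fill all but an arbitrarily small part of the region $D(\alpha)>1$ (Theorem 6.1).

To our knowledge, the first two are the first lower bounds by $D(\alpha)$ that require nothing of the target beyond continuity and $f\ne b$. Both come from one family of approximate identities (Lemma 3.2). On the exceptional set, every polynomial in the $N$ scaling factors reduces to finitely many monomials, with coefficients depending on a single variable.

We now recall the operators involved.

**Definition 1.1** ([20]). Let $m_0>0$. The class $\mathcal A(m_0)$ consists of the nondecreasing functions $\rho:\mathbb R\to\mathbb R$ that equal $0$ on $(-\infty,-m_0]$ and $1$ on $[m_0,\infty)$. With $\xi(x)=\rho(x+m_0)-\rho(x-m_0)$, put

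$$
S_nf(x)=\sum_{k=0}^nf(k/n)\,\xi\big(2m_0(nx-k)\big),\qquad x\in[0,1].
$$

We fix a continuous $\rho\in\mathcal A(m_0)$. For $0\le k<n$ and $0\le t\le1$,

$$
S_nf\left(\tfrac{k+t}n\right)=f\left(\tfrac kn\right)+\left(f\left(\tfrac{k+1}n\right)-f\left(\tfrac kn\right)\right)\rho\big(m_0(2t-1)\big).
$$

Thus $S_nf$ is continuous, has bounded variation, and interpolates $f$ at the nodes $k/n$. It is Hölder continuous of order $\mu$ whenever $\rho$ is.

## 2. Fractal interpolation and oscillation sums

We work on $[0,1]$, to which any compact interval can be mapped affinely. The graph of $g$ is $G(g)$, its total variation is $\operatorname{Var}g$, and $\operatorname{osc}(g,I)=\sup_Ig-\inf_Ig$. For a polynomial $F$, $\|F\|_1$ is the sum of the absolute values of its coefficients. The space $\mathcal H^{0,\mu}$ of Hölder functions of order $\mu$ carries the norm $\max\{\|g\|_\infty,|g|_\mu\}$, where $|g|_\mu$ is the Hölder constant.

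Fix $N\ge2$ and a partition $0=x_0<\dots<x_N=1$. Put $a_i=x_i-x_{i-1}$, $a_*=\min_i a_i$ and $L_i(x)=a_ix+x_{i-1}$. For a word $w=i_1\cdots i_k$ over $\{1,\dots,N\}$, write

$$
L_w=L_{i_1}\circ\dots\circ L_{i_k},\quad I_w=L_w[0,1],\quad a_w=a_{i_1}\cdots a_{i_k},\quad\alpha_w=\alpha_{i_1}\cdots\alpha_{i_k}.
$$

The *type* of $w$ is the vector $e\in\mathbb N_0^N$ that counts the occurrences of each letter. In multi-index notation, $a_w=a^e$ and $\alpha_w=\alpha^e$.

A *base function* for $f\in C[0,1]$ will mean a continuous function $b$ of bounded variation that agrees with $f$ at $0$ and $1$. For $\alpha\in(-1,1)^N$, the $\alpha$-fractal function $f^\alpha$ is the continuous solution of

$$
f^\alpha(L_ix)=f(L_ix)+\alpha_i(f^\alpha-b)(x),\qquad x\in[0,1],\quad i=1,\dots,N.
$$

The choice $b=S_nf$ gives the neural network $\alpha$-fractal function $f_n^\alpha$ of [5]. The discrete version $f_{n,N}^\alpha$ of [5, Section 5] is the $\alpha$-fractal function of $S_Nf$ with base $S_nf$.

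On continuous functions vanishing at $0$ and $1$, define $A_\alpha$ by $(A_\alpha g)(L_ix)=\alpha_ig(x)$. Its norm is $\max_i|\alpha_i|$. With $\varphi=f-b$, we have

$$
f^\alpha=b+W_\alpha,\qquad W_\alpha=(\mathrm{Id}-A_\alpha)^{-1}\varphi .
$$

Iterating $W_\alpha\circ L_i=\alpha_iW_\alpha+\varphi\circ L_i$ gives

$$
W_\alpha\circ L_w=\alpha_wW_\alpha+\sum_{w=w'v,\ v\ne\emptyset}\alpha_{w'}\,\varphi\circ L_v.\tag{1}
$$

For $\delta>0$, let $\mathcal W_\delta$ be the set of words $w$ such that $a_w\le\delta$ and $a_{w'}>\delta$ for every proper prefix $w'$ of $w$. Define the seminorm

$$
V_\delta(g)=\sum_{w\in\mathcal W_\delta}\operatorname{osc}(g,I_w).
$$

It is nonincreasing in $\delta$. For $\delta<1$, the intervals in the sum tile $[0,1]$ and have lengths in $(a_*\delta,\delta]$. Hence

$$
V_\delta(g)\le\min\left\{\operatorname{Var}g,\ \frac{2\|g\|_\infty}{a_*\delta}\right\}.\tag{2}
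$$

For continuous $g$, the number of squares of side $\delta$ needed to cover $G(g)$ is comparable to $\delta^{-1}(1+V_\delta(g))$; see [7, Section 11.1]. Therefore

$$
\underline{\dim}_BG(g)=1+\liminf_{\delta\to0}\frac{\log(1+V_\delta(g))}{\log(1/\delta)},\tag{3}
$$

and $\overline{\dim}_BG(g)$ is given by the upper limit. By monotonicity, both limits can be taken along any geometric sequence. By (2) and (3), the graphs of $f^\alpha$ and $W_\alpha$ have the same box dimensions, and so do those of $f$ and $\varphi$.

If $\mathcal F$ is a set of words of equal length, all with $a_w\ge\delta$, then each $I_w$ is a union of intervals of the tiling. Thus

$$
\sum_{w\in\mathcal F}\operatorname{osc}(g,I_w)\le V_\delta(g).\tag{4}
$$

The following estimates are of a standard kind and hold for every $\alpha$.

**Lemma 2.1.** *We have $\underline{\dim}_BG(f)\le\underline{\dim}_BG(f^\alpha)$ and*

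$$
\overline{\dim}_BG(f)\le\overline{\dim}_BG(f^\alpha)\le\max\{\overline{\dim}_BG(f),D(\alpha)\}.
$$

*Proof.* For $\delta<1$, the set $\mathcal W_\delta$ consists of the words $iw$ with $w\in\mathcal W_{\delta/a_i}$. Hence

$$
V_\delta(A_\alpha g)=\sum_i|\alpha_i|V_{\delta/a_i}(g)\le NV_\delta(g).
$$

Since $\varphi=W_\alpha-A_\alpha W_\alpha$, this gives the two lower estimates.

Let $s$ exceed the maximum in the statement. Then $\gamma=\sum_i|\alpha_i|a_i^{s-1}<1$, and the function $v(\delta)=\delta^{s-1}V_\delta(W_\alpha)$ satisfies

$$
v(\delta)\le C+\sum_i|\alpha_i|a_i^{s-1}v(\delta/a_i),\qquad 0<\delta<1.
$$

Enlarge $C$ so that $v\le C$ on $[1,1/a_*]$. The supremum of $v$ on any interval $[\delta_0,1/a_*]$ with $\delta_0>0$ is finite, and hence at most $C/(1-\gamma)$. So $\overline{\dim}_BG(W_\alpha)\le s$. ∎

## 3. The box dimension formula outside a countable set

In this section we derive polynomial relations on the exceptional set

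$$
\mathcal E=\{\alpha\in(-1,1)^N:\ \underline{\dim}_BG(f^\alpha)<D(\alpha)\}
$$

and use them to obtain the dimension formula. Throughout Sections 3 and 4 we assume $f\ne b$. This is necessary, since $f=b$ gives $f^\alpha=f$ for all $\alpha$.

The points $L_w0$ are dense, so there is a shortest word $w$ with $\varphi(L_w0)\ne0$. Put $t=L_w0$. Multiplying $f$ and $b$ by a constant, we may assume $\varphi(t)=1$. Evaluating (1) at $0$ and using the minimality of $w$, we get

$$
W_\alpha(t)=1\quad\text{for every }\alpha.\tag{5}
$$

Let $q\in\mathbb N_0^N$ be nonzero. We call the words of type $q$ *blocks*, and denote their set by $\mathcal B$ and their number by $B$. Let $\mathcal P$ be the set of $e\in\mathbb N_0^N$ with $e\le q$ coordinatewise and $e\ne q$. Put $d=|\mathcal P|$. For $\theta>0$, define

$$
\Lambda_m(g)=B^{-m}\sum_{w\in\mathcal B^m}\operatorname{osc}(g,I_w),
$$

$$
\mathcal E_m(q,\theta)=\{\alpha\in(-1,1)^N:\ |\alpha^q|\ge2\theta,\ \ \Lambda_m(W_\alpha)\le\theta^m\}.
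$$

Let $\mathcal E(q,\theta)$ be the set of $\alpha$ that lie in $\mathcal E_m(q,\theta)$ for infinitely many $m$. It is a Borel set, because $W_\alpha$ depends continuously on $\alpha$.

**Lemma 3.1.** *If $\underline{\dim}_BG(f^\alpha)<s<D(\alpha)$, then $\alpha\in\mathcal E(q,\theta_{q,s})$ for some $q$, where $\theta_{q,s}=B^{-1}(a^q)^{1-s}$.*

*Proof.* Since $1<s<D(\alpha)$, we have $\gamma=\sum_i|\alpha_i|a_i^{s-1}>1$. The multinomial expansion of $\gamma^K$ has at most $(K+1)^N$ terms. For large $K$, one of them therefore satisfies $B|\alpha^q|(a^q)^{s-1}\ge2$. This says that $|\alpha^q|\ge2\theta_{q,s}$.

By (3), $V_\delta(W_\alpha)\le\delta^{1-s}$ for infinitely many $\delta$ of the form $(a^q)^m$. For these $m$, (4) gives $\Lambda_m(W_\alpha)\le\theta_{q,s}^m$. ∎

The next lemma is the main tool. We write $\zeta=1/\alpha^q$ and $\Gamma=1+2\|\varphi\|_\infty$.

**Lemma 3.2.** *Fix $q$ and $\theta$. There are real numbers $C(\nu,j,e)$, for $\nu\in\mathbb N_0^N$, $j\ge1$ and $e\in\mathcal P$, such that*

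$$
\Big|\alpha^\nu+\sum_{j=1}^m\sum_{e\in\mathcal P}C(\nu,j,e)\,\zeta^j\alpha^e\Big|\le\Gamma^{|\nu|}\,2^{-m}\tag{6}
$$

*for all $\nu$, all $m\ge1$ and all $\alpha\in\mathcal E_m(q,\theta)$. If, in addition,*

$$
\Lambda_j(\varphi\circ L_v)=O(\theta^j)\quad\text{for every suffix $v$ of a block,}\tag{7}
$$

*then $C(\nu,j,e)=O(\theta^j)$ for each fixed $\nu$ and $e$.*

*Proof.* For a word $u$, put

$$
g_u(\alpha)=W_\alpha(L_ut)-W_\alpha(L_u0),\qquad c_u=\varphi(L_ut)-\varphi(L_u0).
$$

The numbers $c_u$ do not depend on $\alpha$, and $|c_u|\le\Gamma-1$. By (5), $g_\emptyset=1$. By (1),

$$
g_{wu}=\alpha_wg_u+\sum_{w=w'v,\ v\ne\emptyset}\alpha_{w'}c_{vu}.\tag{8}
$$

We first prove an estimate like (6) with $g_u$ in place of $\alpha^\nu$. Let $w\in\mathcal B^m$. In a splitting $w=w'v$ with $v\ne\emptyset$, we can write $v=v'w''$ uniquely, where $v'$ is a nonempty suffix of a block, $w''\in\mathcal B^{j-1}$ and $1\le j\le m$. If $v'$ has type $q-e$, then $e\in\mathcal P$ and $\alpha_{w'}=(\alpha^q)^{m-j}\alpha^e$.

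Multiply (8) by $\zeta^m$ and average over $w\in\mathcal B^m$. A term with index $j$ does not depend on the first $m-j$ blocks of $w$. Hence

$$
\zeta^mB^{-m}\sum_{w\in\mathcal B^m}g_{wu}=g_u+\sum_{j=1}^m\sum_{e\in\mathcal P}c(u,j,e)\,\zeta^j\alpha^e,\tag{9}
$$

where

$$
c(u,j,e)=B^{-j}\sum_{(u',v')}\ \sum_{w''\in\mathcal B^{j-1}}c_{v'w''u}
$$

and $(u',v')$ runs over the pairs of words of types $e$ and $q-e$. These coefficients depend on neither $m$ nor $\alpha$. There are at most $B$ such pairs, so

$$
|c(u,j,e)|\le\max_{v'}\Lambda_{j-1}(\varphi\circ L_{v'}).\tag{10}
$$

Since $|g_{wu}|\le\operatorname{osc}(W_\alpha,I_w)$, the left side of (9) has absolute value at most $|\zeta|^m\Lambda_m(W_\alpha)$. On $\mathcal E_m(q,\theta)$ this is at most $2^{-m}$.

It remains to express the monomials through the functions $g_u$. Taking $u=\emptyset$ in (8) gives

$$
\alpha_w=g_w-\sum_{w=w'v,\ v\ne\emptyset}c_v\,\alpha_{w'}.
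$$

By induction on the length $k$ of $w$, the monomial $\alpha_w$ is a finite linear combination of the $g_u$, with constant coefficients whose absolute values sum to at most

$$
1+(\Gamma-1)(1+\Gamma+\dots+\Gamma^{k-1})=\Gamma^k.
$$

Choose $w$ of type $\nu$, and let $C(\nu,j,e)$ be the same linear combination of the numbers $c(u,j,e)$. Then (6) follows from (9), and the last assertion follows from (10). ∎

**Lemma 3.3.** *If (7) holds, then $\mathcal E(q,\theta)$ is finite.*

*Proof.* The functions $h_{\nu,e}(z)=-\sum_{j\ge1}C(\nu,j,e)z^j$ are holomorphic for $|z|<1/\theta$ and vanish at $0$. Let $\alpha\in\mathcal E(q,\theta)$. Then $|\zeta|\le1/(2\theta)$. Letting $m\to\infty$ along a subsequence in (6), we obtain

$$
\alpha^\nu=\sum_{e\in\mathcal P}h_{\nu,e}(\zeta)\,\alpha^e\qquad\text{for all }\nu.\tag{11}
$$

We now use the determinant trick familiar from Nakayama's lemma. Let $\mathbf h(z)$ be the matrix $(h_{\nu,e}(z))_{\nu,e\in\mathcal P}$. The vector $(\alpha^e)_{e\in\mathcal P}$ is nonzero, since its entry at $e=0$ is $1$. By (11), it is fixed by $\mathbf h(\zeta)$. So $\zeta$ is a zero of $\det(\mathrm{Id}-\mathbf h(z))$. This determinant is holomorphic for $|z|<1/\theta$ and equals $1$ at the origin. It therefore has finitely many zeros in $|z|\le1/(2\theta)$.

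Fix one such zero, and let $Z$ be the set of $\alpha\in\mathcal E(q,\theta)$ with that value of $\zeta$. By (11), the restrictions to $Z$ of all polynomials form a space of dimension at most $d$. Polynomials take arbitrary values on a finite set, so $Z$ has at most $d$ points. ∎

**Theorem 3.1.** *Let $f\in C[0,1]$ and let $b\ne f$ be a base function. Then only countably many $\alpha\in\mathcal E$ satisfy $D(\alpha)>\overline{\dim}_BG(f)$. Consequently, for all but countably many $\alpha\in(-1,1)^N$,*

$$
\overline{\dim}_BG(f^\alpha)=\max\{\overline{\dim}_BG(f),\,D(\alpha)\}.\tag{12}
$$

*If $\dim_BG(f)$ exists, then outside the same countable set $\dim_BG(f^\alpha)$ exists and is given by (12).*

*Proof.* Let $\alpha\in\mathcal E$ with $D(\alpha)>\overline{\dim}_BG(f)$. Choose a rational $s<D(\alpha)$ that exceeds both $\underline{\dim}_BG(f^\alpha)$ and $\overline{\dim}_BG(f)$. By Lemma 3.1, $\alpha\in\mathcal E(q,\theta_{q,s})$ for some $q$.

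We have $V_\delta(\varphi)=O(\delta^{1-s})$. If $v$ is a suffix of a block, then (4) gives

$$
\Lambda_j(\varphi\circ L_v)\le B^{-j}\,V_{(a^q)^{j+1}}(\varphi)=O(\theta_{q,s}^j).
$$

Thus $\mathcal E(q,\theta_{q,s})$ is finite by Lemma 3.3. There are countably many pairs $(q,s)$, which proves the first assertion. The other two follow from it and Lemma 2.1. ∎

In particular, one countable set serves for all the functions $f_n^\alpha$ with $S_nf\ne f$. For the discrete scheme, $\dim_BG(f_{n,N}^\alpha)=D(\alpha)$ for all but countably many $\alpha$ whenever $S_nf\ne S_Nf$. No Hölder condition on $f$ or $\rho$ is needed, and the data may be collinear.

Write $|\alpha|_\mu=\max_i|\alpha_i|/a_i^\mu$. By [5, Theorem 4.1], Hölder continuity of order $\mu$ is preserved when $|\alpha|_\mu<1$. The next theorem shows that this threshold cannot be raised even for a single target.

**Theorem 3.2.** *Let $0<\mu\le1$, and let $f,b\in\mathcal H^{0,\mu}$ with $f\ne b$. Then $f^\alpha\in\mathcal H^{0,\mu}$ for only countably many $\alpha$ with $|\alpha|_\mu>1$.*

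*Proof.* Given such an $\alpha$, choose an index $i$, a rational $\eta$ with $a_i^\mu<\eta<|\alpha_i|$, and $K\in\mathbb N$ with $|\alpha_i|^K\ge2\eta^K$. Let $q$ be the type of the word $i^K$, which is then the only block, and let $\theta=\eta^K$.

Every $g\in\mathcal H^{0,\mu}$ satisfies $\Lambda_m(g)=O(a_i^{Km\mu})=o(\theta^m)$. Hence (7) holds and $\alpha\in\mathcal E(q,\theta)$. There are countably many choices of $(i,\eta,K)$, so Lemma 3.3 completes the proof. ∎

### 3.1 An infinite exceptional set

**Example 3.1.** Take the uniform partition and fix $n$. Let $A=A_{(1/N,\dots,1/N)}$ and $\psi(x)=\sin2\pi nx$, so that $A^j\psi(x)=N^{-j}\sin(2\pi nN^jx)$. Consider

$$
\Phi(z)=(1-z)^2\cos\big(\log(1-z)\big),\qquad|z|<1.
$$

The imaginary part of $\log(1-z)$ is bounded, so $\Phi''$ is bounded. Hence the Taylor coefficients of $\Phi$ are $O(j^{-2})$, and $f=\Phi(A)\psi$ belongs to $C^1[0,1]$. This function is nonzero because $\Phi(0)=1$. It vanishes at the nodes $k/n$, so $S_nf=0$.

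The function $\Phi$ vanishes at the points $z_k=1-\exp(-(k+\frac12)\pi)\in(\frac12,1)$, $k\ge0$. Therefore $\Phi_k(z)=\Phi(z)/(1-z/z_k)$ is also holomorphic with bounded second derivative. For $\alpha=(Nz_k)^{-1}(1,\dots,1)$ we have $A_\alpha=A/z_k$, and so

$$
f_n^\alpha=\Phi_k(A)\psi\in C^1[0,1],\qquad\text{although}\quad D(\alpha)=1-\log_Nz_k>1.
$$

Thus "countably many" cannot be replaced by "finitely many" in Theorem 3.1. For $n=1$ and $N\ge3$ the data are noncollinear, since $f(0)=f(1)=0$ and $f(1/N)=\sin(2\pi/N)\neq0$.

## 4. A lower bound for arbitrary continuous targets

In this section we estimate the whole set $\mathcal E$. When $D(\alpha)\le\overline{\dim}_BG(f)$, the series in Lemma 3.3 may diverge. We use (6) instead to find an auxiliary polynomial of degree $O(\sqrt m)$ that is exponentially small on $\mathcal E_m(q,\theta)$. This use of dimension counting is in the spirit of Bombieri and Pila [6].

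We need two published results.

- **Milnor's bound** [17]. The zero set in $\mathbb R^2$ of a real polynomial of degree at most $k$, where $k\ge1$, has at most $k(2k-1)$ connected components.
- **The Marstrand–Mattila projection theorem** [15, Chapter 9]. If $E\subset\mathbb R^N$ is a Borel set, then its orthogonal projection onto almost every two-dimensional subspace has Hausdorff dimension $\min\{2,\dim_HE\}$.

**Lemma 4.1.** *Let $R\in\mathbb N$, and let $F$ be a real polynomial in two variables of degree at most $R$ with $\|F\|_1=1$. Suppose that $0<r\le1$ and $0<\tau<(r/(12N))^{2R}$. Then the set $\{y\in[-N,N]^2:|F(y)|\le\tau\}$ can be covered by at most $C_NR^2/r$ squares of side $r$, where $C_N$ depends only on $N$.*

*Proof.* The polynomial $F^2-\tau^2$ is nonzero, because $\tau<1=\|F\|_1$. Let $Z$ be its zero set. Choose a square grid of mesh $r$ with no grid line contained in $Z$. Consider the closed grid squares that meet $[-N,N]^2$.

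We claim that $|F|>\tau$ somewhere on each of these squares. Take $R+1$ points with spacing $r/R$ in $[-N-1,N+1]$. The norms $\|\cdot\|_1$ of their Lagrange fundamental polynomials sum to at most

$$
(N+2)^R\left(\frac Rr\right)^R\sum_{k=0}^R\frac1{k!\,(R-k)!}\le\left(\frac{12N}r\right)^R.
$$

If $|F|\le\tau$ on a square, interpolation in both variables gives $\|F\|_1\le(12N/r)^{2R}\tau<1$. This proves the claim.

Consequently, every square that meets $\{|F|\le\tau\}$ also meets $Z$. There are $O(N/r)$ relevant grid lines, and each meets $Z$ in at most $2R$ points. So $O(NR/r)$ squares have a point of $Z$ on their boundary. Every other square that meets $Z$ contains a whole component of $Z$ in its interior. By Milnor's bound, there are at most $8R^2$ such squares. ∎

**Theorem 4.1.** *Let $f\in C[0,1]$ and let $b\ne f$ be a base function. Then $\dim_H\mathcal E\le1$. Hence*

$$
\underline{\dim}_BG(f^\alpha)\ge\max\{\underline{\dim}_BG(f),\,D(\alpha)\}
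$$

*for all $\alpha\in(-1,1)^N$ outside a set of Hausdorff dimension at most one.*

*Proof.* By Lemma 3.1 with rational $s$, the set $\mathcal E$ is covered by countably many sets $\mathcal E(q,\theta)$. Fix one of them. Let $\Pi:\mathbb R^N\to\mathbb R^2$ be an orthogonal projection onto a two-dimensional subspace, written in orthonormal coordinates. By the projection theorem, it suffices to prove $\dim_H\Pi(\mathcal E(q,\theta))\le1$ for every such $\Pi$.

Each coordinate of $\Pi$ is a linear form whose norm $\|\cdot\|_1$ is at most $N$. In particular, $\Pi$ maps $(-1,1)^N$ into $[-N,N]^2$.

Given $m$, put $R=\lceil\sqrt{2dm}\,\rceil$. For a polynomial $F$ in two variables of degree at most $R$, write $F(\Pi\alpha)=\sum_{|\nu|\le R}F_\nu\alpha^\nu$. These polynomials $F$ form a space of dimension $(R+1)(R+2)/2>dm$. Hence one of them has $\|F\|_1=1$ and satisfies the $dm$ homogeneous linear equations

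$$
\sum_\nu F_\nu\,C(\nu,j,e)=0,\qquad1\le j\le m,\quad e\in\mathcal P.
$$

Multiply the expression inside the absolute value in (6) by $F_\nu$ and sum over $\nu$. All terms containing $\zeta$ cancel. Since $\sum_\nu|F_\nu|\le N^R$, we obtain

$$
|F(\Pi\alpha)|\le\tau_m:=(N\Gamma)^R\,2^{-m}\qquad\text{for all }\alpha\in\mathcal E_m(q,\theta).
$$

Let $r_m=\exp(-m^{1/3})$. Then

$$
(12N/r_m)^{2R}\,\tau_m=2^{-m}\exp\big(O(m^{5/6})\big)<1
$$

for large $m$. By Lemma 4.1, the set $\Pi(\mathcal E_m(q,\theta))$ is covered by $O(m/r_m)$ squares of side $r_m$.

For every $\sigma>1$, the series $\sum_m m\,r_m^{\sigma-1}$ converges. Each point of $\Pi(\mathcal E(q,\theta))$ lies in $\Pi(\mathcal E_m(q,\theta))$ for infinitely many $m$. So $\Pi(\mathcal E(q,\theta))$ has $\sigma$-dimensional Hausdorff measure zero, and $\dim_H\mathcal E\le1$. The second assertion follows from this and Lemma 2.1. ∎

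## 5. Sharpness in Hölderian spaces

In this section we show that $\mathcal E$ can contain a segment, for one Hölder target and all $n$ at once. It is known that the graph of a typical continuous function has lower box dimension one [10]. Here the same conclusion is needed for uncountably many scaling vectors simultaneously. We obtain it from polynomials that are close to $1$ on the unit disc and exponentially small on an interval outside it, as in Ostrowski's overconvergence.

Let $X^0=C[0,1]$. For $0<\mu<1$, let $X^\mu$ be the closure in $\mathcal H^{0,\mu}$ of its elements of bounded variation. Each $X^\mu$ is a Banach space in which the functions of bounded variation are dense. We put $|\alpha|_0=\max_i|\alpha_i|$.

**Theorem 5.1.** *Let $0\le\mu<1$. If $\mu>0$, assume that $\rho$ is Hölder continuous of order $\mu$. Let $\beta\in\mathbb R^N$ satisfy $|\beta|_\mu=1$. Then there is a residual set of $f\in X^\mu$ such that the data $(x_i,f(x_i))$ are noncollinear, $S_nf\ne f$ for every $n$, and*

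$$
\dim_HG(f_n^{\lambda\beta})=\underline{\dim}_BG(f_n^{\lambda\beta})=1\qquad\text{for all }n\in\mathbb N\text{ and all }0<|\lambda|<1.
$$

*Proof.* The first two properties fail only on countably many proper closed subspaces. It remains to prove the third.

**Step 1: the operator.** Let $Y$ be the space of functions in $X^\mu$ that have bounded variation and vanish at $0$ and $1$. Put $A=A_\beta$. Then $A$ maps $Y$ into itself, and

$$
\|A^jg\|_\infty\le\|g\|_\infty,\qquad\operatorname{Var}(A^jg)\le N^j\operatorname{Var}g,\qquad\|A^jg\|_{X^\mu}\le2\|g\|_{X^\mu}.\tag{13}
$$

The first two inequalities hold because $|\beta_i|\le1$. For the third, let $\mu>0$. On each $I_w$ with $w$ of length $j$, the function $A^jg=\beta_w\,g\circ L_w^{-1}$ has Hölder constant at most $|g|_\mu$ and vanishes at both endpoints. For two points in different intervals, compare each with the endpoint of its own interval that lies between them.

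**Step 2: the polynomials.** Fix $0<\varepsilon<1$ and $0<|\lambda_0|<1$. Choose $M\in\mathbb N$ with $|\lambda_0|^M\le1/8$. Then choose $0<\eta<1/8$ with

$$
N^{2M}<(8\eta)^{-\varepsilon}.\tag{14}
$$

Let $J\subset(-1,1)\setminus\{0\}$ be a compact interval, with $\lambda_0$ in its interior, on which $|1-(\lambda_0/\lambda)^M|\le\eta$. It is essential that $J$ does not depend on the target. Define

$$
p_k(z)=\sum_{j=0}^{k-1}\binom{2k-1}{j}y^j(1-y)^{2k-1-j},\qquad y=(\lambda_0z)^M.
$$

Then $\deg p_k<2kM$, and $1-p_k$ is the same sum taken over $k\le j\le2k-1$. The binomial coefficients add up to less than $4^k$. Therefore

$$
\|p_k-1\|_1\le4^k\,8^{-k}\left(\tfrac98\right)^k=\left(\tfrac9{16}\right)^k,\qquad|p_k(1/\lambda)|\le4^k\,2^k\eta^k=(8\eta)^k\quad(\lambda\in J).\tag{15}
$$

By (13), $p_k(A)$ tends to the identity in the operator norm on $Y$.

**Step 3: a dense open set.** Fix $n$, and put

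$$
U=\Big\{f\in X^\mu:\ \sup_{\lambda\in J}V_\delta(f_n^{\lambda\beta})<\delta^{-\varepsilon}\ \text{ for some }0<\delta<\varepsilon\Big\}.
$$

For fixed $\delta$, the supremum is a seminorm in $f$ bounded by a multiple of $\|f\|_\infty$. Hence $U$ is open.

To prove that $U$ is dense, take $f\in X^\mu$ of bounded variation. Then $\varphi=f-S_nf$ belongs to $Y$ and vanishes at the nodes $l/n$. Let $h_1,\dots,h_{n-1}\in Y$ be the piecewise linear hat functions at the interior nodes. We look for

$$
\psi_k=\varphi+\sum_{l=1}^{n-1}t_lh_l
$$

such that $p_k(A)\psi_k$ vanishes at all the nodes. This is a linear system for $t_1,\dots,t_{n-1}$, which is empty if $n=1$. As $k\to\infty$, its matrix tends to the identity and its right side tends to zero. So it is solvable for large $k$, and $t_l\to0$.

Put $F_k=S_nf+p_k(A)\psi_k$. Then $F_k\to f$ in $X^\mu$ and $S_nF_k=S_nf$. Consequently

$$
(F_k)_n^{\lambda\beta}=S_nf+\sum_{j\ge0}\gamma_jA^j\psi_k,\qquad\text{where}\quad\sum_{j\ge0}\gamma_jz^j=\frac{p_k(z)}{1-\lambda z}.
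$$

We have $|\gamma_j|\le\|p_k\|_1\le2$ for all $j$, and $\gamma_j=\lambda^jp_k(1/\lambda)$ for $j\ge2kM$. Also, $\operatorname{Var}\psi_k$ and $\|\psi_k\|_\infty$ are bounded in $k$.

By (13), the sum over $j<2kM$ has variation $O(N^{2kM})$. By (13) and (15), the rest of the series has supremum norm $O((8\eta)^k)$. Both estimates are uniform in $\lambda\in J$. Taking $\delta=(8\eta)^k$ and using (2) and (14), we find

$$
\sup_{\lambda\in J}V_\delta\big((F_k)_n^{\lambda\beta}\big)=O(N^{2kM})=o(\delta^{-\varepsilon}).
$$

Thus $F_k\in U$ for large $k$, and $U$ is dense.

**Step 4: conclusion.** For each $\varepsilon\in\{\frac12,\frac13,\dots\}$, cover $(-1,1)\setminus\{0\}$ by countably many intervals $J$ from Step 2. Intersect the sets $U$ over all these $\varepsilon$, all these $J$ and all $n$. The intersection is residual. For $f$ in it, (3) gives $\underline{\dim}_BG(f_n^{\lambda\beta})=1$ for all $n$ and $\lambda$. The Hausdorff dimension of a graph lies between $1$ and its lower box dimension. ∎

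### 5.1 A segment of exceptional vectors

**Example 5.1.** Take $\beta_i=a_i^\mu$, and let $f$ be as in Theorem 5.1. Since $\sum_ia_i^\mu>1$, for every $n$ the exceptional set of $f_n^\alpha$ contains the segment

$$
\Big\{\lambda\beta:\ \Big(\sum_ia_i^\mu\Big)^{-1}<\lambda<1\Big\}.
$$

So Theorem 4.1 is sharp for every partition.

Suppose further that the partition is uniform, $0<\mu<1$, and $\alpha=(\lambda,\dots,\lambda)$. Then $D(\alpha)=2+\log_N|\lambda|$ for $|\lambda|>1/N$, and $\overline{\dim}_BG(f)\le2-\mu$. Theorems 5.1 and 3.1 give, for every $n$,

$$
\underline{\dim}_BG(f_n^\alpha)=\begin{cases}1&\text{for all }\lambda\text{ with }0<|\lambda|<N^{-\mu},\\[2pt]2+\log_N|\lambda|&\text{for all but countably many }\lambda\text{ with }N^{-\mu}<|\lambda|<1.\end{cases}
$$

The lower box dimension thus jumps from $1$ to $2-\mu$ at the threshold of [5, Theorem 4.1]. For this target, the formula of [5, Proposition 4.1] fails on the whole range $1/N<|\lambda|<N^{-\mu}$.

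## 6. Failure of the formula for the Hausdorff dimension

In this section we show that the Hausdorff dimension cannot replace the box dimension in Theorems 3.1 and 4.1, even for almost every $\alpha$. Self-affine sets and graphs whose two dimensions differ are classical; see McMullen [16] and Urbański [23]. Those examples use special scaling factors, whereas for affine FIFs the two dimensions typically agree; see the survey [2]. Our example works for all scaling vectors in a cube. The reason is that $\alpha_w$ depends only on the type of $w$, and there are few types.

**Theorem 6.1.** *Let the partition be uniform, and let $0<r<1$, $\varepsilon>0$ and $n_0\in\mathbb N$. There is a Hölder continuous function $f$ of bounded variation such that, for every $n\le n_0$,*

$$
\dim_HG(f_n^\alpha)\le1+\varepsilon\qquad\text{for all }\alpha\in[-r,r]^N,
$$

*while $\dim_BG(f_n^\alpha)=D(\alpha)$ for all but countably many $\alpha$.*

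*Proof.* Choose $\ell\in\mathbb N$ with $r^\ell\le1/N$. For $K\ge2$, put $M=N^K$ and $P=N^2K^2(K+1)^N$. Fix $K$ so large that $M\ge n_0$ and $P^{2\ell}<M^\varepsilon$.

Let $\chi$ be the Cantor function that equals $\frac12$ on $[1/M,1-1/M]$ and satisfies

$$
\chi\left(\frac xM\right)=\frac{\chi(x)}2,\qquad\chi\left(\frac{M-1+x}M\right)=\frac{1+\chi(x)}2.
$$

Put $f=\sin(2\pi\chi)$. This function is nonzero, has bounded variation, and is Hölder continuous of order $\log2/\log M$. It vanishes at $0$, at $1$ and on $[1/M,1-1/M]$. So $S_nf=0$ for $n\le n_0$, and Theorem 3.1 gives the assertion on the box dimension.

Call a word of length $K$ *constant* if it repeats one letter, and *simple* if it consists of at most two runs of equal letters. The definition of $\chi$ has the following consequence.

(∗) If $v$ is a concatenation of constant words of length $K$, then $f$ takes a single value on the union of the intervals $I_{vu}$, where $u$ runs over the nonconstant words of length $K$. If $v$ is empty, this value is $0$.

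The *signature* of a word of length $K$ consists of its type, its first and last letters, and the lengths of its first and last runs. There are at most $P$ signatures and at most $P$ simple words.

Fix $\alpha\in[-r,r]^N$. For an infinite sequence $\mathbf i=i_1i_2\cdots$, let $x(\mathbf i)$ be the common point of the intervals $I_{i_1\cdots i_k}$. By (1),

$$
f_n^\alpha(x(\mathbf i))=\sum_{k\ge0}\alpha_{i_1\cdots i_k}\,f\big(x(i_{k+1}i_{k+2}\cdots)\big).\tag{16}
$$

Cut $\mathbf i$ into words $u_1,u_2,\dots$ of length $K$. Let $\Omega_m$ be the set of sequences for which at least one of $u_{\ell m+1},\dots,u_{2\ell m}$ is not simple.

We claim that, on $\Omega_m$, the signatures of $u_1,\dots,u_{2\ell m+1}$ determine every term of (16) with $k<K\ell m$. Cut $i_{k+1}i_{k+2}\cdots$ into consecutive windows of length $K$. The nonsimple word is covered by at most two windows, which cannot all be constant. So the first nonconstant window lies within $u_1\cdots u_{2\ell m+1}$. In this range, the signatures show which windows are constant and with which letter. By (∗), they determine the value of $f$ in the $k$th term.

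If that value is nonzero, the first window is constant. The type of $i_1\cdots i_k$ is then obtained by adding the types of the words $u_j$ up to the one containing position $k+1$, and removing a known number of copies of a known letter. Hence $\alpha_{i_1\cdots i_k}$ is determined as well, which proves the claim.

The terms of (16) with $k\ge K\ell m$ sum to at most $M^{-m}/(1-r)$ in absolute value. Therefore the graph over $x(\Omega_m)$ is covered by $M^mP^{2\ell m+1}$ sets of diameter $O(M^{-m})$. Since

$$
\sum_mM^mP^{2\ell m+1}M^{-(1+\varepsilon)m}<\infty,
$$

the part of the graph coded by sequences lying in infinitely many $\Omega_m$ has Hausdorff dimension at most $1+\varepsilon$.

In every other sequence, all but finitely many of the words $u_j$ are simple. The corresponding points $x(\mathbf i)$ form a countable union of sets of upper box dimension at most $\log P/\log M<\varepsilon$. The graph over them also has Hausdorff dimension at most $1+\varepsilon$. ∎

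## 7. Conclusion

We have determined how far the dimension formula for neural network $\alpha$-fractal functions extends. In the corrected form (12), it holds for every continuous target with $S_nf\ne f$ and every continuous activation in $\mathcal A(m_0)$, outside a countable set of scaling vectors. The lower box dimension is at least $D(\alpha)$ outside a set of Hausdorff dimension at most one. Examples show that the first set can be infinite, that the second can contain a segment, and that there is no almost-everywhere version for the Hausdorff dimension. The lower bounds use the polynomial dependence of (1) on $\alpha$, so they concern constant scaling factors. Variable scaling functions are not covered.
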